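# Source location in directed graphs by sorting and deleting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(k,l)$-source in a digraph with nonnegative edge capacities is a set $R$ of nodes that can send $k$ units of flow to each other node and receive $l$ units from each other node. Bárász, Becker and Frank found a smallest $(k,l)$-source, together with a packing of deficient sets certifying its optimality, in strongly polynomial time $O(n^3m\log(n^2/m))$. We give a short proof of their result which needs no tree representation. The nodes are sorted by comparing the maximum flow from $u$ to $v$ with that from $v$ to $u$, and superfluous nodes are then deleted greedily, once in each direction. The min-max theorem of Ito et al. is proved along the way. The algorithm can be carried out with $O(n\log n)$ maximum flow computations, which also improves the time bound.

## 1 Introduction

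Let $D=(V,A)$ be a digraph with $n$ nodes, $m$ edges and nonnegative real edge capacities, and let $k,l\ge 0$ be real demands. We write $\varrho(X)$ and $\delta(X)$ for the total capacity of the edges entering and leaving $X\subseteq V$. A nonempty set $X$ is **in-deficient** if $\varrho(X)<k$, **out-deficient** if $\delta(X)<l$, and **deficient** if at least one of these holds.

A set $R\subseteq V$ is a **$(k,l)$-source**, or briefly a **source**, if for each $v\in V-R$ there is a flow of amount $k$ from $R$ to $v$ and a flow of amount $l$ from $v$ to $R$. By the max-flow min-cut theorem, this means that $R$ meets every deficient set. The directed source location problem asks for a smallest source. Ito, Makino, Arata, Honami, Itatsu and Fujishige characterized the optimum.

**Theorem 1.1** ([6]). *The size of a smallest $(k,l)$-source equals the largest number of pairwise disjoint deficient sets.*

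Their proof shows that the minimal deficient sets form a subtree hypergraph, that is, they are subtrees of some tree on $V$. There may be exponentially many such sets, and they asked for an algorithm that is polynomial when $k$ and $l$ are part of the input.

Two answers are known, and both rest on the subtree property. Bárász, Becker and Frank [2] extend the property to the larger family of solid sets, using the Helly property and chordal graphs. They compute the maximal solid subsets of $V-s$ for every node $s$, recover the tree as a maximum weight spanning tree, and run a greedy algorithm along it. This takes $O(n^3)$ maximum flow computations, or $O(n^3m\log(n^2/m))$ time with a modified Hao–Orlin algorithm. Van den Heuvel and Johnson [5] find a minimum transversal of an arbitrary subtree hypergraph with $O(n^3)$ calls to a routine that recognizes transversals.

We prove the following, which contains Theorem 1.1 and the main result of [2].

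**Theorem 1.2.** *For any nonnegative capacities and demands, a $(k,l)$-source $R$ and a family of $|R|$ pairwise disjoint deficient sets can be found with $O(n\log n)$ maximum flow computations. The algorithm is strongly polynomial and runs in $O(n^2m\log n\,\log(n^2/m))$ time.*

In undirected graphs it is enough to start from $V$ and delete superfluous nodes one by one (see [1]). In digraphs the outcome of this procedure depends on the order of the deletions. Our point is that a good order is obtained by comparing two flow values for a pair of nodes. The proof has one substantial step, Theorem 3.2. It uses no trees, chordal graphs or solid partitions, and it quotes nothing beyond standard facts on maximum flows.

Several ingredients are borrowed, although we prove all of them.

- The comparison of the two flow values is a ranking rule due to Gvozdik and studied by Bubboloni and Gori [3]. The existence of the order in Section 2 also follows from their work.
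- In-solid sets come from [2]. Lemma 3.1 is the count behind the Helly property in [2, 6], and Lemma 3.3 is a special case of a lemma in [2].
- Covering a set by minimum cuts that each have a private node is a known way to prove a theorem of Lovász [7]: a node with larger outdegree than indegree can send more flow to some node than it can receive from it.

To our knowledge, Theorem 3.2 and the use of this order for source location are new.

### 1.1 Further notation and notions

We identify a singleton with its element. For disjoint $S,T\subseteq V$, an **$(S,T)$-cut** is a set $X$ with $T\subseteq X\subseteq V-S$. The least value of $\varrho$ on these cuts is denoted by $\lambda(S,T)$. It equals the maximum flow amount from $S$ to $T$, and it is $0$ if $S$ or $T$ is empty. The function $\varrho$ is submodular:
$$\varrho(X\cap Y)+\varrho(X\cup Y)\le\varrho(X)+\varrho(Y).$$
Consequently, one minimum $(S,T)$-cut is included in all the others. This **smallest** minimum cut and the value $\lambda(S,T)$ are obtained by one max-flow min-cut (MFMC) computation.

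A nonempty set $X$ is **in-solid** if $\varrho(X')>\varrho(X)$ for every nonempty proper subset $X'$ of $X$. A **minimal deficient** set is a deficient set with no deficient proper subset. If such a set is in-deficient, then it is in-solid, since its nonempty proper subsets have $\varrho\ge k$.

Unlike [2], we allow $V$ itself to be deficient. This matters only when no proper subset is deficient, in which case any single node is a source. In time bounds we assume, as usual, that parallel edges have been merged, that $m\ge n-1$, and that logarithms are at least $1$.

## 2 Flow orders

Call a linear order of $V$ a **flow order** if
$$\lambda(u,v)\ge\lambda(v,u)\quad\text{whenever $u$ precedes $v$.}$$
The definition does not involve $k$ or $l$. Reversing all edges interchanges $\lambda(u,v)$ and $\lambda(v,u)$, so the reverse of a flow order of $D$ is a flow order of the reversed digraph.

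**Lemma 2.1.** *A flow order exists and can be found with $O(n\log n)$ MFMC computations.*

**Proof.** Imagine all subsets of $V$ listed in nondecreasing order of $\varrho$. Break ties lexicographically by characteristic vectors, so that a set comes before its proper supersets of the same value. Let $u$ precede $v$ if the first set $F$ in the list that contains exactly one of them contains $u$. This is a linear order, as it compares the membership sequences of the nodes lexicographically. If $u$ precedes $v$, then $F$ is a $(v,u)$-cut and every $(u,v)$-cut comes later in the list. Hence $\lambda(v,u)\le\varrho(F)\le\lambda(u,v)$.

The list need not be constructed. The first $(u,v)$-cut in it is the smallest minimum $(u,v)$-cut, and likewise for $(v,u)$. So two nodes can be compared with two MFMC computations, and we may apply merge sort. •

## 3 Disjointness of deficient sets

**Lemma 3.1.** *Let $X_1,\dots,X_h$ $(h\ge2)$ be subsets of $V$ with no common node, and let $X_i^*:=\bigcap_{j\ne i}X_j$. Then $\sum_i\varrho(X_i^*)\le\sum_i\varrho(X_i)$.*

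**Proof.** The sets $X_i^*$ are pairwise disjoint, so an edge enters at most one of them. If it enters $X_i^*$, then its head is in every $X_j$ with $j\neq i$ and its tail is outside one of these. So it enters some $X_j$. •

**Theorem 3.2.** *Let $X$ and $Y$ be in-solid sets, and let $x$ and $y$ be their respective first nodes in a flow order. If $x\notin Y$ and $y\notin X$, then $X$ and $Y$ are disjoint.*

**Proof.** Suppose that $C:=X\cap Y$ is nonempty. For $z\in C$, call a set a *$z$-candidate* if it misses $z$ and contains at least one of $x,y$. Among the $z$-candidates minimizing $\varrho$, choose an inclusionwise maximal one, $B_z$. Both $x$ and $y$ precede $z$, so
$$\varrho(B_z)=\min\{\lambda(z,x),\lambda(z,y)\}\le\min\{\lambda(x,z),\lambda(y,z)\}.\tag{1}$$

(a) *Each $B_z$ contains both $x$ and $y$.* Otherwise we may assume by symmetry that $x\in B_z$ and $y\notin B_z$. The set $B_z\cap X$ contains $x$ but not $z$, so $\varrho(B_z\cap X)>\varrho(X)$ because $X$ is in-solid. Submodularity and (1) give $\varrho(B_z\cup X)<\varrho(B_z)\le\lambda(y,z)$. This is impossible, as $B_z\cup X$ is a $(y,z)$-cut.

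(b) *If $z,w\in C$ and $z\notin B_w$, then $B_w\subseteq B_z$.* By (a), $B_z\cap B_w$ is a $w$-candidate, so $\varrho(B_z\cap B_w)\ge\varrho(B_w)$. Submodularity gives $\varrho(B_z\cup B_w)\le\varrho(B_z)$. Since $B_z\cup B_w$ is a $z$-candidate, it equals $B_z$ by maximality.

Let $B_{z_1},\dots,B_{z_p}$ be the distinct inclusionwise minimal members of $\{B_z:z\in C\}$, and let $B$ be their intersection. Then $x,y\in B$ by (a). Also $B\cap C=\emptyset$, since $B\subseteq B_z$ for each $z\in C$. Put
$$C_i:=C\cap\bigcap_{j\ne i}B_{z_j}.$$
By (b) and minimality, $z_i\in C_i$. The sets $X,Y,B_{z_1},\dots,B_{z_p}$ have no common node, so Lemma 3.1 yields
$$\varrho(X\cap B)+\varrho(Y\cap B)+\sum_i\varrho(C_i)\le\varrho(X)+\varrho(Y)+\sum_i\varrho(B_{z_i}).\tag{2}$$
Now $X\cap B$ contains $x$ and misses $C$, so $\varrho(X\cap B)>\varrho(X)$. Likewise $\varrho(Y\cap B)>\varrho(Y)$. Finally, $C_i$ is an $(x,z_i)$-cut, so $\varrho(C_i)\ge\lambda(x,z_i)\ge\varrho(B_{z_i})$ by (1). The sum of these inequalities contradicts (2). •

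The next lemma lets us treat the two kinds of demand separately.

**Lemma 3.3.** *Let $X$ and $Y$ be distinct minimal deficient sets. If $X$ is in-deficient and $Y$ is out-deficient, then they are disjoint.*

**Proof.** Otherwise $X-Y$ and $Y-X$ are nonempty proper subsets of $X$ and $Y$, respectively, so neither is deficient. Submodularity, applied to $X$ and $V-Y$, gives the contradiction
$$k+l\le\varrho(X-Y)+\delta(Y-X)\le\varrho(X)+\delta(Y)<k+l.\quad\bullet$$

## 4 Computing a minimum source and a maximum packing

By a **pass** along a given order of $V$ we mean the following procedure. Start with the source $R:=V$ and examine the nodes from the last to the first. If $R-v$ is still a source for the current node $v$, delete $v$ from $R$. If it is not, keep $v$ and record a minimal deficient set $Z_v$ disjoint from $R-v$.

Throughout the pass $R$ is a source, so $Z_v\cap R=v$ when $Z_v$ is recorded. At that moment $R$ contains all nodes preceding $v$ and all nodes of the final source. Hence:

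**PROPERTY $(*)$** The first node of $Z_v$ is $v$, and $Z_v$ contains no other node kept in the same pass.

**Algorithm for source location**

INPUT: A capacitated digraph $D$ and demands $k,l$.
OUTPUT: A source $R^*$ and a family $\mathcal M$ of $|R^*|$ pairwise disjoint deficient sets.

**(S1)** Compute a flow order.

**(S2)** Make a pass along this order. Let $R_1$ consist of the kept nodes whose recorded set is in-deficient, and let $\mathcal M_1$ be the family of these sets.

**(S3)** Starting again from $V$, make a pass along the reverse order. Let $R_2$ consist of the kept nodes whose recorded set is not in-deficient, and let $\mathcal M_2$ be the family of these sets.

**(S4)** Output $R^*:=R_1\cup R_2$ and $\mathcal M:=\mathcal M_1\cup\mathcal M_2$.

**Theorem 4.1.** *The set $R^*$ is a source, the members of $\mathcal M$ are pairwise disjoint, and $|R^*|=|\mathcal M|$.*

**Proof.** Divide the minimal deficient sets into two classes: the in-deficient ones and the rest. The latter are all out-deficient. By Lemma 3.3, sets from different classes are disjoint.

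Let $Z$ belong to the first class. The pass in (S2) ends with a source, so it keeps some node $v\in Z$. Since $Z_v$ meets $Z$, it also belongs to the first class, and so $v\in R_1$. In the same way, $R_2$ meets every set of the second class. Thus $R^*$ meets every minimal deficient set and is a source.

The members of $\mathcal M_1$ are in-solid, so they are pairwise disjoint by $(*)$ and Theorem 3.2. The same argument in the reversed digraph applies to $\mathcal M_2$. The two families lie in different classes, so all members of $\mathcal M$ are pairwise disjoint. By $(*)$, each of them contains exactly one node of $R^*$, and each node of $R^*$ lies in one of them. •

No source can have fewer than $|\mathcal M|$ nodes, and no family of disjoint deficient sets can have more than $|R^*|$ members. So both outputs are optimal, and Theorem 1.1 is proved.

### 4.1 Realizing a pass

Suppose that $S+v$ is a source, where $v\notin S$. Every deficient set missing $S$ then contains $v$. Therefore
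$$S\text{ is a source}\iff\lambda(S,v)\ge k\ \text{ and }\ \lambda(v,S)\ge l.\tag{3}$$
Taking $S=R-v$, two MFMC computations decide whether $v$ is deleted.

If $v$ is kept, start from any set $X$ that includes a deficient set and satisfies $X\cap R=v$; for example, $X=V-(R-v)$. Examine each $u\in X-v$ once, and remove it from $X$ if $X-u$ still includes a deficient set. This is tested by (3) with $S=V-(X-u)$. At the end $X$ includes a deficient set, and every such set contains $v$ and all the other remaining nodes. So the final $X$ is minimal deficient and can serve as $Z_v$. The cost is at most twice the initial size of $X$ in MFMC computations.

## 5 Running time and conclusions

As described, the algorithm makes $O(n^2)$ MFMC computations. With the $O(nm\log(n^2/m))$ algorithm of Goldberg and Tarjan [4], this already gives the bound $O(n^3m\log(n^2/m))$ of [2]. A better choice of the starting set $X$ gives the bound in Theorem 1.2.

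### 5.1 A pass with a linear number of flow computations

Consider a node $v$ kept in (S2), and let $S:=R-v$ at that moment. If $\lambda(S,v)\ge k$, then no in-deficient set misses $S$. In this case $v\notin R_1$ whatever $Z_v$ is, and we do not compute $Z_v$.

Otherwise start the search for $Z_v$ from the smallest minimum $(S,v)$-cut $X_v$, which is in-deficient. This set is in-solid. Indeed, a proper subset containing $v$ is an $(S,v)$-cut that is not minimum, while a nonempty subset missing $v$ misses the source $R$ and so has $\varrho\ge k>\varrho(X_v)$.

Since $X_v\cap R=v$, the sets $X_v$ also have Property $(*)$. By Theorem 3.2 they are pairwise disjoint, so $\sum_v|X_v|\le n$. Thus (S2) takes $O(n)$ MFMC computations in all.

Step (S3) is handled in the same way in the reversed digraph. A kept node $v$ with $\lambda(v,S)\ge l$ cannot belong to $R_2$, and the starting sets of the other kept nodes are pairwise disjoint.

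Together with Lemma 2.1, this gives $O(n\log n)$ MFMC computations, each accompanied by $O(n+m)$ further steps. Using [4], the total time is $O(n^2m\log n\,\log(n^2/m))$. This completes the proof of Theorem 1.2.

### 5.2 Conclusion

Directed source location reduces to one sorting of the nodes and two greedy passes. The order depends only on the capacitated digraph, so once it is known, each new pair of demands costs $O(n)$ maximum flow computations. The tree representation of solid sets in [2] is of independent interest, but it is neither needed nor constructed here.
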